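# Sharp limits on same-label selection in prediction-powered inference for spatially dependent finite populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated prediction-powered inference corrects a map with a residual regression fitted to about $n$ unevenly acquired labels. Shirota (2026) proved that its Wald region is valid given the realised spatial population. That theorem requires an effective dimension $K=o(\sqrt n)$, a bounded number of candidate corrections, smooth target weights and a vanishing sampling fraction. We weaken all four requirements. Our theorem permits $K\log K$ up to a constant multiple of $n$, same-label selection from exponentially large or continuous libraries, and discontinuous acquisition intensities. A feasible finite-population correction handles non-vanishing sampling fractions. For Gaussian spectral fields we obtain a necessary and sufficient condition linking library size, dimension and spatial dependence. When it fails, reporting the largest of the candidate estimates can destroy coverage. The restriction $K\log K=O(n)$ is also necessary for general bounded bases. An application covers Euclidean Matérn errors at irregular sites.

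*Keywords:* prediction-powered inference; conditional coverage; specification search; spatial dependence; calibration; metric entropy.

## 1 Introduction

A map supplies a prediction at every site of a study region, while accurate measurements exist at only some sites. To estimate a regression over the whole region, an analyst can fit the map's errors at the measured sites and add the fit back to the map. This requires a spatial resolution, a set of basis functions and a penalty, which are often chosen after the measurements have been seen. We determine how much of this freedom an unadjusted confidence region can tolerate.

The correction belongs both to calibration estimation (Deville and Särndal, 1992) and to prediction-powered inference (Angelopoulos et al., 2023). Its penalized one-step form comes from soft calibration (Gao et al., 2023), and Bruns-Smith et al. (2023) study its interpretation through balancing weights.

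Our starting point is Theorem 1 of Shirota (2026), whose setting, estimator and directional covariance assumption we adopt. There are $n$ expected labels among $N$ sites, and the correction reproduces all modes up to degree $k$ in dimension $d$. That theorem gives nominal coverage, conditional on the population, when $k\to\infty$ and
$$
k^{2d}/n\to0,\qquad nk^{-(a+2s_*)}+nk^{-2(s_*+t)}\to0,\qquad n/N\to0 .
$$
Here $a>d$ is the spectral decay of the error field, $t>d/2$ is the smoothness of its mean, and $s_*>d/2$ is the smoothness of the target weights. The library of candidates must have bounded size. The necessity of the dimension restriction and of the mean term is left open there.

For a single series fit with independent observations, matrix concentration is known to allow nearly linear dimension (Belloni et al., 2015; see Chen and Christensen, 2015, for weakly dependent regressors). The product form of the approximation bias goes back to Newey (1994), and Newey and Robins (2018) obtain fast remainders by cross-fitting. Hirshberg et al. (2019) and Hirshberg and Wager (2021) show that balancing a sufficiently regular outcome class removes the need for smooth inverse propensities. We use these ideas. For high-dimensional design-based adjustment with known probabilities, see Lei and Ding (2021) and Bouhadra and Dagdoug (2026).

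Selection can be handled by enlarging critical values (Berk et al., 2013; Kang, 2021). It can also be shown to be harmless under conditions on the selected model (van der Laan et al., 2023). We ask when the ordinary critical value works for *every* selection rule, with spatially dependent errors and unknown acquisition probabilities.

For Gaussian fields and libraries of $J\ge2$ candidates, the answer is
$$
\min\{\log J,k^d\}\left(k^{-2s_*}+\frac{k^d}{n}\right)\left(1+nk^{-a}\right)+nk^{-2(s_*+t)}\longrightarrow0 .\tag{1}
$$
The three factors measure the size of the search, the squared error of the fitted weights, and the largest residual variance in any direction within the labelled sample.

There are three contributions. First, Theorem 1 bounds the linearization error uniformly over a library of any size. It contains Shirota's coverage theorem and weakens its rate conditions under the same model assumptions. Second, its corollaries cover continuous tuning, a label-dependent resolution, and irregular frames with discontinuous intensities. Third, Theorem 2 proves that (1) is necessary as well as sufficient, and Proposition 1 shows that the remaining dimension restriction has the right order.

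## 2 The census target and a library of corrections

### 2.1 Population and label acquisition

Site $i\in\{1,\dots,N\}$ has known regressors $x_i\in\mathbb R^p$, a known prediction $f_i$ and a response $Y_i$. The dimension $p$ is fixed. Put
$$
\ell_i=\Big(N^{-1}\sum_jx_jx_j^T\Big)^{-1}x_i,\qquad
\beta_U=N^{-1}\sum_i\ell_iY_i,\qquad \beta_f=N^{-1}\sum_i\ell_if_i .
$$
The target is the census least-squares coefficient $\beta_U$. The error field $\Delta=Y-f$ has law $P_\xi$, and $\mathcal U_N$ denotes the realised population.

The label indicators $R_i$ are independent of one another and of the field, including its latent components. They satisfy
$$
\Pr(R_i=1)=\pi_i=\frac nN\lambda_i,\qquad N^{-1}\sum_i\lambda_i=1,\qquad 0<\lambda_-\le\lambda_i\le\lambda_+ .
$$
The intensities $\lambda_i$ are unknown. The labelled sample is $S=\{i:R_i=1\}$, and the target weights are $g_i=\ell_i/\lambda_i$.

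For any quantity $y$ indexed by sites, write
$$
\mathbb P_ny=n^{-1}\sum_iR_iy_i,\qquad \mathbb P_\lambda y=N^{-1}\sum_i\lambda_iy_i,
$$
$$
\|y\|_n^2=n^{-1}\sum_iR_i\|y_i\|^2,\qquad \|y\|_N^2=N^{-1}\sum_i\|y_i\|^2,\qquad \|y\|_\infty=\max_i\|y_i\| .
$$
Products are taken site by site. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\Pr$, $\mathbb E$, $O_p$ and $o_p$ refer to the joint law of field and labels. Constants $c,C$ do not depend on $N$.

### 2.2 Calibrated corrections and their covariance

A candidate consists of a dictionary $B$ with rows $b_i^T$ and $B^TB/N=I$, together with a penalty $\Lambda\succeq0$. It *protects* the vectors $B\theta$ with $\Lambda\theta=0$. Define
$$
\hat M=\mathbb P_n(bb^T)+\Lambda,\qquad \hat\alpha=\hat M^{-1}\mathbb P_n(b\Delta),\qquad C_B=N^{-1}\sum_ib_i\ell_i^T .
$$
The one-step estimator is
$$
\hat\beta=\beta_f+C_B^T(I+\hat M^{-1}\Lambda)\hat\alpha .
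$$
Its weights and residuals are
$$
\hat q_i=C_B^T\hat M^{-1}b_i,\qquad \hat q_{+i}=C_B^T(\hat M^{-1}+\hat M^{-1}\Lambda\hat M^{-1})b_i,
$$
$$
\hat e_i=\Delta_i-b_i^T\hat\alpha,\qquad \hat r_i=b_i^T\hat M^{-1}\Lambda\hat\alpha,\qquad \hat\phi_i=\hat q_{+i}\hat e_i-\hat q_i\hat r_i .
$$
We consider two covariance estimators:
$$
\hat V=n^{-2}\sum_{i\in S}\hat\phi_i\hat\phi_i^T,\qquad
\hat V^{\rm c}=\hat V-\frac1{2nN}\sum_{i\in S}\hat e_i(\ell_i\hat\phi_i^T+\hat\phi_i\ell_i^T).
$$
The first is Shirota's. The second adds a finite-population correction that does not use $\pi_i$. It adapts the device of treating a calibration weight as an estimated inverse probability (Kott, 2006; Kott and Liao, 2015).

Fix $\alpha_0\in(0,1)$ and an $r\times p$ matrix $F$ of rank $r$. The Wald region is
$$
\mathcal C_F=\{\beta:(\hat\beta-\beta)^TF^T(F\hat V^{\rm c}F^T)^{-1}F(\hat\beta-\beta)\le\chi^2_{r,1-\alpha_0}\}.
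$$
It is taken to be empty if $\hat M$ or $F\hat V^{\rm c}F^T$ is not positive definite.

A *library* is a nonrandom family of candidates, indexed by $\nu$. A *selector* $\hat\nu$ is any measurable choice from it. The selector may use the same labels as the fit.

## 3 Conditional validity uniformly over a library

### 3.1 Primitive conditions

All candidates protect a common subspace $H\subseteq\mathbb R^N$. The quantities $K\ge1$, $\epsilon$, $m$ and $\kappa$ below may depend on $N$.

**(D) Common envelope.** There is a matrix $Z$ of full column rank, with rows $z_i^T$, such that
$$
Z^TZ/N\preceq I,\qquad \max_i\|z_i\|^2\le K,\qquad
B_\nu(I+\Lambda_\nu)^{-1}B_\nu^T=Z\Theta_\nu Z^T,\quad 0\preceq\Theta_\nu\preceq I .
$$
Thus $K$ bounds the effective dimension, and $\Theta_\nu$ records how much of each direction candidate $\nu$ uses. For a single unpenalized dictionary, take $Z=B$ and $\Theta=I$.

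**(W) Target weights.** There is $g^\circ$, with each of its $p$ coordinates in $H$, such that $\|g\|_\infty+\|g^\circ\|_\infty\le C$ and $\|g-g^\circ\|_N\le\epsilon$.

Let $\Psi(x)=x^\gamma$ for a fixed $\gamma\ge2$, or let $\Psi(x)=e^{x^2}-1$. Write $\|X\|_\Psi=\inf\{c>0:\mathbb E\Psi(|X|/c)\le1\}$.

**(F) Field.** We have $\Delta=\Delta^\circ+u+w+\zeta$, where $\Delta^\circ\in H$ is arbitrary and $u$ is nonrandom with $\|u\|_N\le m$. For some $\Sigma\succeq0$ and every $\theta\in\mathbb R^N$,
$$
\|\theta^Tw\|_\Psi^2\le\theta^T\Sigma\theta,\qquad \|\theta^T\zeta\|_\Psi\le C\|\theta\|,\qquad
\|\Sigma\|\le N\kappa,\qquad \operatorname{tr}\Sigma\le NK\kappa .
$$
For $\Psi(x)=x^2$ these are only second-moment bounds. For centred Gaussian fields, those bounds imply the version with $\Psi(x)=e^{x^2}-1$, which we call sub-Gaussian. The components $w$ and $\zeta$ may be dependent.

We sometimes use the pointwise form of the trace bound:
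$$
\max_i\Sigma_{ii}\le K\kappa .\tag{V}
$$

Finally, put $V_0=n^{-2}\sum_i\pi_i(1-\pi_i)g_ig_i^T\zeta_i^2$. The normal approximation uses nondegeneracy and a Lindeberg condition:
$$
\lim_{c\downarrow0}\ \limsup_N\ \Pr\{\lambda_{\min}(nV_0)<c\}=0,\tag{ND}
$$
$$
N^{-1}\sum_i\zeta_i^2\,1\{\zeta_i^2>xn\}=o_p(1)\quad\text{for every }x>0.\tag{L}
$$

### 3.2 The recovery theorem

Let $\mathcal N(x)$ be the largest number of matrices $\Theta_\nu$ whose mutual operator distances exceed $x$. Define the size of the search by
$$
I_\Psi=\int_0^1\Psi^{-1}\{\mathcal N(x)\}\,dx,\qquad \mathcal L=\min\{K,I_\Psi^2\}.
$$
Put
$$
\delta^2=\epsilon^2+K/n,\qquad \omega=1+n\kappa,\qquad \eta=\delta^2(\mathcal L\omega+nm^2).
$$
Set $\eta'=0$ if (V) holds, and $\eta'=K^2\kappa\delta^2$ otherwise. The largest linearization error in the library is
$$
\mathcal E=\sup_\nu\Big\{\sqrt n\,\|\hat\beta_\nu-\beta_U-(\mathbb P_n-\mathbb P_\lambda)(g\zeta)\|+\|\hat\phi_\nu-g\zeta\|_n+\|\hat e_\nu-\zeta\|_n\Big\},
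$$
with $\mathcal E=\infty$ if any fit is singular.

**Theorem 1 (Uniform recovery).** *Assume (D), (W), (F) and*
$$
K\log(eK)\le \frac{\lambda_-^2}{24\lambda_+}\,n .
$$

*(a) We have $\mathbb E\min(1,\mathcal E)\le C\sqrt{\eta+\eta'}$.*

*(b) If also $\eta+\eta'\to0$, (ND) and (L) hold, then $\sup_\nu n\|\hat V^{\rm c}_\nu-V_0\|=o_p(1)$. For every selector and every fixed $F$,*
$$
\Pr\{\beta_U\in\mathcal C_{F,\hat\nu}\mid\mathcal U_N\}\longrightarrow1-\alpha_0\quad\text{in }P_\xi\text{-probability}.\tag{2}
$$
*When $n/N\to0$, both conclusions also hold with $\hat V$ in place of $\hat V^{\rm c}$.*

### 3.3 Spectral and irregular frames

A *bounded spectral basis* is a complete system $\{\varphi_h\}$, orthonormal for $\|\cdot\|_N$, with $\|\varphi_h\|_\infty\le C$. Each mode has an integer degree $|h|\ge0$, and the constant has degree zero. At most $C(1+j)^{d-1}$ modes have degree $j$. Let $H_k$ be the span of the modes of degree at most $k$, and let $Q_k$ be the orthogonal projector onto $H_k^\perp$.

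Fix $C_0\ge1$, $\rho_->0$ and $b_->d/2$. A *radius-$k$ candidate* uses any subset of the basis that includes all modes of $H_k$. Its penalty is diagonal and vanishes on $H_k$. On included modes of degree above $C_0k$, the penalty is at least $\rho_-(|h|/k)^{2b_-}$.

The *spectral model* has parameters $s_*>0$, $a>d$ and $t>d/2$. It consists of (W), (F), (ND) and (L), with
$$
H=H_k,\qquad K\asymp k^d,\qquad \epsilon\asymp k^{-s_*},\qquad m\asymp k^{-t},\qquad \kappa\asymp k^{-a}.
$$
For a field $\Delta=\mu+v+\zeta$ with mean $\mu$, one takes $u=Q_k\mu$ and $w=Q_kv$.

**Corollary 1 (Spectral frames).** *In the spectral model, let $k\to\infty$ and $k^d\log k=o(n)$. Assume either (V) or $k^{2d-a}(k^{-2s_*}+k^d/n)\to0$. Then (2) holds for a library of radius-$k$ candidates whenever*
$$
\mathcal L\,(k^{-2s_*}+k^d/n)(1+nk^{-a})+nk^{-2(s_*+t)}\to0.\tag{3}
$$
*Moreover:*

*(i) Every such library has $\mathcal L\le Ck^d$.*

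*(ii) A library of $J$ candidates has $\mathcal L\le CJ^{2/\gamma}$ if $\Psi(x)=x^\gamma$, and $\mathcal L\le C\log(eJ)$ in the sub-Gaussian case.*

*(iii) The bounds in (ii) persist if each of $J$ dictionaries carries the penalty $\rho(|h|/k)^{2b}$ above degree $k$, with $\rho$ free in $[\rho_-,\infty)$. Unless $\Psi(x)=x^2$, the exponent $b$ may also range over a fixed interval $[b_-,b_+]$.*

The model assumptions of Shirota's Theorem 1 imply the spectral model with $\Psi(x)=x^2$, $s_*>d/2$ and bounded $\mathcal L$ (Supplement S4.2). Under those assumptions alone, the condition $k^{2d}/n\to0$ can therefore be replaced by
$$
(k^d\log k+k^{3d-a})/n\to0,
$$
which is strictly weaker because $a>d$.

The term $k^{3d-a}$ disappears under (V). Condition (V) is automatic if the directional covariance bound holds at every radius from $k$ upward, as it does in the Gaussian and binary models of that paper.

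The radius itself may also be selected.

**Corollary 2 (Label-dependent resolution).** *Suppose that the sub-Gaussian spectral model and (V) hold at every radius $k\in[k_-,k_+]$, with common constants and the same $\zeta$. At each radius allow at most $k^C$ candidates or families as in Corollary 1(iii). If $k_-\to\infty$ and*
$$
\frac{k_+^d\log k_+}{n}+nk_-^{-(a+2s_*)}\log k_-+nk_-^{-2(s_*+t)}\to0,
$$
*then (2) holds for any joint selection of radius, dictionary and penalty.*

For an irregular frame, let the sites be points $s_i\in[0,1]^d$. Call the frame *balanced at scale $k$* if the following holds for each fixed $\theta\in(0,1]$ and all large $N$: every axis-parallel cube of side $\theta/k$ in $[0,1]^d$ contains between $cN(\theta/k)^d$ and $CN(\theta/k)^d$ sites. Quasi-uniform sites have this property when $k^d=o(N)$.

**Corollary 3 (Irregular sites and discontinuous acquisition).** *Let the frame be balanced at scale $k$. Assume the following.*

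- *We have $x_i=x(s_i)$ and $\lambda_i\propto\lambda(s_i)$ for fixed, bounded, Riemann-integrable functions with $\inf\lambda>0$. Also $N^{-1}\sum_ix_ix_i^T\succeq cI$ and $\limsup\max_i\pi_i<1$.*
- *The errors are $\Delta_i=\mu(s_i)+v(s_i)+\zeta_i$, where $\mu$ is in the Sobolev space $W^{t,2}(\mathbb R^d)$ and $t>d/2$.*
- *The field $v$ is centred and stationary on $\mathbb R^d$, with spectral density at most $C(1+\|\cdot\|)^{-a}$ and $a>d$.*
- *The $\zeta_i$ are independent draws from a fixed centred law with positive finite variance.*

*Use the unpenalized dictionary of piecewise polynomials on $k^d$ congruent cubes, of fixed degree at least $\max(t,a/2)$. If $k^d\log k=o(n)$ and $n=O(k^{\min(a,2t)})$ as $n\to\infty$, then (2) holds.*

This includes every Euclidean Matérn covariance. The choice $k^d\asymp n/\log^2n$ meets both rate conditions for all admissible $a$ and $t$.

### 3.4 Proof outline

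**1. Put all fits in the same coordinates.** One matrix concentration event makes every candidate nonsingular. On that event, each weight error is a bounded linear image of a single imbalance vector $D$, with $\mathbb E\|D\|^2\le C\delta^2$. The linear map is Lipschitz in $\Theta_\nu$.

**2. Condition first on the labels.** The estimation error is linear in the field. Under (V), restricting the field to the sample reduces its largest directional variance from order $1+N\kappa$ to order $\omega$. A fixed candidate therefore has a stochastic remainder of order $\delta\sqrt\omega$ on the standard-error scale. Chaining over the library multiplies this by $\sqrt{\mathcal L}$.

**3. Return to the fixed population.** A remainder that is small under the joint law is also small conditionally, for populations of probability tending to one. The leading term is the same for all candidates and obeys a conditional Lindeberg theorem.

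## 4 Limits of selection and of dimension

### 4.1 The exact boundary

**Theorem 2 (Necessary and sufficient condition).** *Fix $s_*>0$, $a>d$, $t>d/2$ and $C_0\ge2$. Let $k\to\infty$, $k^d\log k=o(n)$, $\limsup n/N<1$ and $2\le J=J_N\le\infty$. Take any bounded spectral basis with at least $ck^d$ modes of degree in $(k,2k]$. If $s_*\le d/2$, take the real Fourier basis on a periodic grid.*

*Then (1) holds if and only if (2) holds for every Gaussian spectral model satisfying (V), every library of at most $J$ radius-$k$ candidates, and every selector.*

*When (1) fails, there is a counterexample in which the target is the population mean, the dictionaries are unpenalized and have degree at most $2k$, and the selector reports the largest estimate. If $J\to\infty$ and the left side of (1) tends to infinity, its coverage tends to zero.*

The counterexamples have independent Gaussian spectral coefficients, independent Gaussian noise and uniformly Sobolev-$s_*$ target weights. When $n/N\to0$, they apply equally to the original covariance estimator $\hat V$.

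**Proposition 1 (The logarithm is needed).** *For each $d$ there is a bounded spectral basis, on frames whose size is a power of two, with the following property. If $\lambda\equiv1$, $n\to\infty$, $n\le N/2$, $k^d\le N$ and $k^d\log k/n\to\infty$, then with probability tending to one every radius-$k$ fit is singular.*

### 4.2 Why total residual energy governs an unrestricted search

Shirota contrasts the directional condition $nk^{-(a+2s_*)}\to0$ with the stronger condition $nk^{-(a+2s_*-d)}\to0$ obtained from total residual energy. These are the two endpoints of (1). For $J=\infty$, condition (1) becomes
$$
\frac{k^{2d}}n+nk^{-(a+2s_*-d)}+k^{d-2s_*}+k^{2d-a}+nk^{-2(s_*+t)}\to0 .
$$
Thus the quadratic dimension restriction and the energy condition are both unnecessary for a bounded library, and both necessary for an unrestricted one.

Some radius satisfies the last display if and only if $s_*>d/2$ and $a>2d$. Necessity follows from its third and fourth terms. For sufficiency, take $k\asymp n^\theta$ with $\theta$ slightly below $1/(2d)$.

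For illustration, let $d=2$, $a=3$, $s_*=5/4$ and $t=3/2$. At Shirota's radius $k\asymp n^{1/5}$, selection is always safe exactly when $\log J=o(n^{1/10})$. The radius $k\asymp n^{1/3}$ lies outside the earlier theorem. There, selection is always safe exactly when $\log J=o(n^{1/3})$.

## 5 Discussion and scope

The amount of search that a Wald region tolerates is set by the weight error and by the spatial variance left in the labelled sample. Protecting more modes can increase this amount, even at dimensions well above $\sqrt n$.

Theorem 2 concerns the worst library and selector of a given size. A particular rule, such as cross-validation, may remain valid beyond (1). For $d<a<2d$, we have not determined whether the extra term $\eta'$ is needed when (V) fails. The results assume a nondegenerate noise component and labels independent of the field. Corollary 3 also assumes a smooth residual mean. All coverage statements are asymptotic.

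## Supplementary material

### S1 A common representation of the candidates

Since $p$ is fixed, Sections S1 and S2 treat one coefficient at a time. Note that $\lambda_-\le1\le\lambda_+$.

**Lemma S1.** *Suppose $\|\tilde z_i\|^2\le K$ and $N^{-1}\sum_i\tilde z_i\tilde z_i^T\preceq I$. If $0<x\le1/2$ and $K\log(eK)\le x^2n/(6\lambda_+)$, then*
$$
\Pr\{\|(\mathbb P_n-\mathbb P_\lambda)(\tilde z\tilde z^T)\|>x\}\le6\exp\{-x^2n/(6\lambda_+K)\}.
$$

*Proof.* We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent centred symmetric matrices with $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq\Xi$. Put $\sigma^2=\|\Xi\|$. For $x\ge\sigma+L/3$,
$$
\Pr\Big\{\Big\|\sum_iX_i\Big\|\ge x\Big\}\le\frac{8\operatorname{tr}\Xi}{\sigma^2}\exp\Big\{-\frac{x^2}{2\sigma^2+2Lx/3}\Big\}.
$$
Take $X_i=(R_i-\pi_i)\tilde z_i\tilde z_i^T/n$ and $L=K/n$. The variance is dominated by $(K/n)\mathbb P_\lambda(\tilde z\tilde z^T)$, which has norm at most $\lambda_+K/n$ and trace at most $K^2/n$. Raise its top eigenvalue to $\lambda_+K/n$ to obtain $\Xi$.

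Then $\operatorname{tr}\Xi/\sigma^2\le K+1$, and the hypothesis gives $x\ge\sigma+L/3$. The probability is at most $16K\exp\{-x^2n/(3\lambda_+K)\}$. Half of this exponent is at least $\log(eK)$, which gives the claim. ∎

Put $\hat G=\mathbb P_n(zz^T)$ and $G_0=Z^TZ/N$. Let $\Omega$ be the label event
$$
\|\hat G-\mathbb P_\lambda(zz^T)\|\le\lambda_-/2 .
$$
If (V) holds and $\kappa>0$, include in $\Omega$ the same inequality for the columns $\tilde z_i$ of $(\Sigma/\kappa)^{1/2}$. These satisfy the hypotheses of Lemma S1. Hence $\Pr(\Omega^c)\le CK/n$.

On $\Omega$ we have $\|\hat G\|\le2\lambda_+$. Under (V), the restriction of $\Sigma$ to sampled rows and columns satisfies
$$
\|\Sigma_{SS}\|=n\kappa\|\mathbb P_n(\tilde z\tilde z^T)\|\le2\lambda_+n\kappa.\tag{S1}
$$
For every coefficient vector $\theta$ and frame vector $y$, we also have on $\Omega$
$$
\|Z\theta\|_n+\|Z\theta\|_N\le C\|\theta\|,\quad \|Z\theta\|_\infty\le\sqrt K\|\theta\|,\quad
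\|\mathbb P_n(zy)\|\le C\|y\|_n,\quad \|\mathbb P_\lambda(zy)\|\le C\|y\|_N.\tag{S2}
$$

**Lemma S2.** *On $\Omega$, every $\hat M_\nu$ is invertible, and $B_\nu\hat M_\nu^{-1}B_\nu^T=Z\hat\Theta_\nu Z^T$, where*
$$
\|\hat\Theta_\nu\|\le2/\lambda_-,\qquad
\hat\Theta_\nu=\{I-\hat\Theta_\nu(\hat G-G_0)\}\Theta_\nu,\qquad
\|\hat\Theta_\nu-\hat\Theta_{\nu'}\|\le C\|\Theta_\nu-\Theta_{\nu'}\| .
$$

*Proof.* By (D), the columns of $B$ lie in the range of $Z$. Write $B=ZE$. Then $\Theta=E(I+\Lambda)^{-1}E^T$, and $\Theta\preceq I$ is equivalent to $E^TE\preceq I+\Lambda$. Therefore
$$
\hat M=E^T\hat GE+\Lambda\succeq\lambda_-I-\tfrac12\lambda_-E^TE+\Lambda\succeq\tfrac12\lambda_-(I+\Lambda).
$$
It follows that $\hat\Theta=E\hat M^{-1}E^T$ satisfies $0\preceq\hat\Theta\preceq(2/\lambda_-)\Theta$.

Write $\Gamma=\hat G-G_0$. Since $\hat M-(I+\Lambda)=E^T\Gamma E$, the resolvent identity gives
$$
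\hat\Theta=(I-\hat\Theta\Gamma)\Theta=\Theta(I-\Gamma\hat\Theta).
$$
Applying these identities to two candidates yields
$$
\hat\Theta_\nu-\hat\Theta_{\nu'}=(I-\hat\Theta_\nu\Gamma)(\Theta_\nu-\Theta_{\nu'})(I-\Gamma\hat\Theta_{\nu'}).
$$
The outer factors are bounded. ∎

Suppress $\nu$ and define the sample smoother
$$
\mathcal Sy=B\hat M^{-1}\mathbb P_n(by)=Z\hat\Theta\,\mathbb P_n(zy).
$$
It fixes $H$. Substituting $\Lambda=\hat M-\mathbb P_n(bb^T)$ in the definitions gives
$$
\hat q=Z\hat\Theta\,\mathbb P_\lambda(zg),\qquad \hat q_+=(2I-\mathcal S)\hat q,\qquad
\hat e=(I-\mathcal S)\Delta,\qquad \hat r=\mathcal S(I-\mathcal S)\Delta,
$$
$$
\hat\beta-\beta_f=\mathbb P_n(\hat q_+\Delta)=\mathbb P_\lambda\{g\,(2\mathcal S-\mathcal S^2)\Delta\}.
$$
Thus $\Delta^\circ$ affects neither $\hat\beta-\beta_U$ nor the residuals. We set it to zero.

Define the imbalance vector
$$
D=\mathbb P_\lambda(zg)-\mathbb P_n(zg^\circ)=\mathbb P_\lambda\{z(g-g^\circ)\}-(\mathbb P_n-\mathbb P_\lambda)(zg^\circ).
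$$
The first term on the right has norm at most $C\epsilon$. The second has mean square at most $CK/n$. Hence $\mathbb E\|D\|^2\le C\delta^2$. Since $\mathcal Sg^\circ=g^\circ$, the weight errors are
$$
\tau:=\hat q-g^\circ=Z\hat\Theta D,\qquad
\tau_+:=\hat q_+-g^\circ=Z(2\hat\Theta-\hat\Theta\hat G\hat\Theta)D.\tag{S3}
$$

All these quantities are continuous in $\Theta_\nu$ on $\Omega$. Suprema may therefore be taken over a fixed countable dense subfamily.

### S2 The uniform expansion: proof of Theorem 1(a)

**Lemma S3.** *Suppose $\|\theta^Ty\|_\Psi\le\sigma\|\theta\|$ for all $\theta$. Let nonrandom matrices $A_\nu$ satisfy*
$$
\|A_\nu\|_F\le A_*,\qquad \|A_\nu-A_{\nu'}\|_F\le A_*\|\Theta_\nu-\Theta_{\nu'}\| .
$$
*Then $\mathbb E\sup_\nu\|A_\nu y\|\le C\sigma A_*I_\Psi$.*

*Proof.* The function $\Psi(\sqrt{\cdot})$ is convex. The triangle inequality for its Orlicz norm, applied to the squared coordinates of $Ay$, gives $\big\|\,\|Ay\|\,\big\|_\Psi\le\sigma\|A\|_F$. The increments of $X_\nu=\|A_\nu y\|$ therefore have $\Psi$-norm at most $\sigma A_*\|\Theta_\nu-\Theta_{\nu'}\|$.

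For a separable process whose increments in $\Psi$-norm are bounded by a semimetric, the $\Psi$-norm of its oscillation is at most a constant times the integral of $\Psi^{-1}$ of the packing number, up to the diameter (van der Vaart and Wellner, 1996, Corollary 2.2.5). Here the diameter of $\{\Theta_\nu\}$ is at most one. The value at a single $\nu$ is absorbed because $I_\Psi\ge\Psi^{-1}(1)$. ∎

**Exact decompositions.** On $\Omega$,
$$
\begin{aligned}
\hat\beta-\beta_U-(\mathbb P_n-\mathbb P_\lambda)(g\zeta)
={}&\mathbb P_n\{(g^\circ-g)\zeta\}+(\mathbb P_n-\mathbb P_\lambda)\{g^\circ(u+w)\}\\
&+\mathbb P_\lambda\{(g^\circ-g)(u+w)\}+\mathbb P_n(\tau_+\Delta),
\end{aligned}\tag{S4}
$$
and
$$
\hat\phi-g\zeta=(g^\circ-g)\zeta+g^\circ(\hat e-\zeta-\hat r)+\tau_+\hat e-\tau\hat r.\tag{S5}
$$

Condition (F) and independence of the labels give
$$
\begin{gathered}
\mathbb E\|u\|_n^2\le Cm^2,\qquad \mathbb E\|w\|_n^2\le CK\kappa,\qquad \max_i\mathbb E\zeta_i^2\le C,\\
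\mathbb E\|\mathbb P_n(z\zeta)\|^2\le CK/n,\qquad
\mathbb E\|\mathbb P_\lambda(zw)\|^2\le CK\kappa,\qquad
\mathbb E\|(\mathbb P_n-\mathbb P_\lambda)(zw)\|^2\le CK^2\kappa/n .
\end{gathered}\tag{S6}
$$
For the fourth and fifth bounds, condition on the labels and apply (F) to each coordinate of $z$. For the last, condition on the field and sum the Bernoulli variances.

**Terms with a common bound.** After multiplication by $\sqrt n$, the first three terms of (S4) have mean squares at most
$$
C\epsilon^2,\qquad C(m^2+K\kappa),\qquad Cn\epsilon^2(m^2+\kappa),\tag{S7}
$$
respectively. By (S2) and Lemma S2,
$$
\sup_\nu(\|\hat e-\zeta\|_n+\|\hat r\|_n)\le C\{\|u+w\|_n+\|\mathbb P_n(z\zeta)\|\}.\tag{S8}
$$
The right side has mean square at most $C(m^2+K\kappa+K/n)$. Also $\mathbb E\|(g^\circ-g)\zeta\|_n^2\le C\epsilon^2$. Each of these bounds is at most $C\delta^2(\omega+nm^2)\le C\eta$.

**Terms involving the weight errors.** It remains to bound $\mathcal T(u)+\mathcal T(w)+\mathcal T(\zeta)$, where
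$$
\mathcal T(y)=1_\Omega\sup_\nu\Big\{\sqrt n\,|\mathbb P_n(\tau_+y)|+\|\tau_+\cdot(I-\mathcal S)y\|_n+\|\tau\cdot\mathcal S(I-\mathcal S)y\|_n\Big\}.
$$
By (S2) and (S3),
$$
\mathcal T(y)\le C\|D\|\big\{\sqrt n\,\|\mathbb P_n(zy)\|+\sqrt K\,\|y\|_n\big\}1_\Omega.\tag{S9}
$$
The second summand in (S9) bounds the last two terms of $\mathcal T$. Cauchy–Schwarz, (S2), (S6) and $K\le n$ now give
$$
\mathbb E\mathcal T(u)\le C\delta\sqrt n\,m,\qquad
\mathbb E\mathcal T(\zeta)\le C\delta\sqrt K,\qquad
\mathbb E\mathcal T(w)\le C\delta\sqrt{Kn\kappa}.
$$
These bounds suffice when $\mathcal L=K$.

Suppose instead that $\mathcal L=I_\Psi^2$, and fix labels in $\Omega$. On the sample, $\mathcal S$ acts as the matrix $\mathsf S=n^{-1}Z_S\hat\Theta Z_S^T$. This matrix is bounded and Lipschitz in $\Theta$ in operator norm. The three terms of $\mathcal T(y)$ have the form $\|A_\nu y_S\|$, with $A_\nu$ equal to
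$$
n^{-1/2}\tau_{+,S}^T,\qquad n^{-1/2}\operatorname{diag}(\tau_{+,S})(I-\mathsf S),\qquad
n^{-1/2}\operatorname{diag}(\tau_S)\mathsf S(I-\mathsf S).
$$
Use $\|AA'\|_F\le\|A\|_F\|A'\|$, (S3) and Lemma S2. All three families satisfy Lemma S3 with $A_*=C\|D\|$.

For $\zeta_S$ we may take $\sigma=C$. Under (V), inequality (S1) lets us take $\sigma^2=Cn\kappa$ for $w_S$. Averaging over the labels gives
$$
\mathbb E\mathcal T(\zeta)\le C\delta\sqrt{\mathcal L},\qquad\text{and, under (V),}\qquad
\mathbb E\mathcal T(w)\le C\delta\sqrt{\mathcal Ln\kappa}.
$$

Without (V), use
$$
|\mathbb P_n(\tau_+w)|\le|\mathbb P_\lambda(\tau_+w)|+C\|D\|\,\|(\mathbb P_n-\mathbb P_\lambda)(zw)\| .
$$
Apply Lemma S3 to $\sqrt n\,\mathbb P_\lambda(\tau_+w)$, with $\sigma^2=N\kappa$ and $A_*=C\sqrt{n/N}\|D\|$. Bound the other term by (S6), and bound the last two terms of $\mathcal T(w)$ as in (S9). This gives
$$
\mathbb E\mathcal T(w)\le C\delta\big(\sqrt{\mathcal Ln\kappa}+K\sqrt\kappa\big).
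$$

In every case $\mathbb E(1_\Omega\mathcal E)\le C\sqrt{\eta+\eta'}$. Finally, $\Pr(\Omega^c)\le\min(1,C\eta)\le C\sqrt\eta$. ∎

### S3 Conditional coverage: proof of Theorem 1(b)

Since $K\ge1$, the condition $\eta\to0$ forces $n\to\infty$. From part (a) we use only $\mathcal E=o_p(1)$.

**Covariance.** Because $(n/N)\ell_i=\pi_ig_i$,
$$
n\hat V^{\rm c}=\mathbb P_n(\hat\phi\hat\phi^T)-\tfrac12\mathbb P_n\{\pi\hat e(g\hat\phi^T+\hat\phi g^T)\}.
$$
We have $\|\zeta\|_n=O_p(1)$. Cauchy–Schwarz therefore gives, uniformly in $\nu$,
$$
n\hat V_\nu^{\rm c}=\mathbb P_n\{(1-\pi)gg^T\zeta^2\}+o_p(1).
$$
Given the field, the leading term has mean $nV_0$.

Split each of its entries according to whether $\zeta_i^2\le xn$. The truncated part has conditional variance at most $Cx\|\zeta\|_N^2$, and $\|\zeta\|_N^2=O_p(1)$. The other part has conditional absolute mean $o_p(1)$ by (L). Letting $N\to\infty$ and then $x\downarrow0$ proves covariance consistency. Also $\sup_\nu n\|\hat V_\nu-\hat V^{\rm c}_\nu\|=O_p(n/N)$.

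**Normal approximation.** Condition on all components of the field. On the event $\lambda_{\min}(nV_0)\ge c$, consider
$$
n^{-1}(R_i-\pi_i)(FV_0F^T)^{-1/2}Fg_i\zeta_i .
$$
These vectors are independent and centred, and their covariances sum to $I_r$. Their norms are at most $C_c|R_i-\pi_i||\zeta_i|/\sqrt n$.

By (L), there is a sequence $x_N\downarrow0$ such that, with probability tending to one,
$$
N^{-1}\sum_i\zeta_i^2\,1\{\zeta_i^2>x_Nn\}\le x_N .
$$
The Lindeberg–Feller theorem applies along every sequence of fields satisfying this inequality and the eigenvalue bound. It therefore applies uniformly over such fields. Letting $c\downarrow0$ and using (ND), the conditional distribution function of the squared norm of the sum converges in probability to that of $\chi_r^2$.

The selected Wald statistic differs from that squared norm by $o_p(1)$. This follows from $\mathcal E=o_p(1)$, covariance consistency and (ND). By Markov's inequality, an event of vanishing joint probability has conditional probability tending to zero in probability.

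Coverage given all field components therefore converges to $1-\alpha_0$ in probability. Being bounded, it converges in $L^1$. Taking its conditional expectation given $\mathcal U_N$ proves (2). ∎

### S4 Verification for spectral and irregular frames

#### S4.1 Proof of Corollary 1

Choose $b_0\in(d/2,b_-)$ and $C_1\ge C_0$ with $\rho_-C_1^{2b_0}\ge1$. Put
$$
c_h=\min\{1,(C_1k/|h|)^{2b_0}\},
$$
with $c_h=1$ at degree zero. Let $Z$ have columns $\sqrt{c_h}\varphi_h$. Then $Z^TZ/N\preceq I$, and counting modes by degree gives $\|z_i\|^2\le C\sum_hc_h\le Ck^d$.

For a radius-$k$ candidate, $\Theta$ is diagonal. Its entry is $\{c_h(1+\Lambda_{hh})\}^{-1}\le1$ on included modes and zero elsewhere. Thus (D) holds.

The quantity $\eta$ is at most a constant times the left side of (3), plus $Ck^{d-2t}$. So $\eta\to0$, and $\eta'\to0$ by assumption. Theorem 1 applies. Statement (i) follows from the definition of $\mathcal L$, and (ii) follows from $\mathcal N\le J$.

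For (iii), put $y=|h|/k>1$, so that $c_h^{-1}\le y^{2b_0}$. Consider the entry $\{c_h(1+\rho y^{2b})\}^{-1}$. Its derivative with respect to $1/\rho$ is at most $y^{2b_0-2b}\le1$. Its derivative with respect to $b$ has absolute value at most
$$
2\rho_-^{-1}y^{2b_0-2b_-}\log y\le C.
$$
Hence $\mathcal N(x)\le CJ/x$ when only $\rho$ varies, and $\mathcal N(x)\le CJ/x^2$ when both parameters vary. The entropy integrals converge in the stated cases and give the stated bounds. ∎

#### S4.2 Comparison with the earlier assumptions

Shirota assumes
$$
\sum_h(1+|h|^2)^{s_*}\|N^{-1}\varphi_h^Tg\|^2\le C,\qquad s_*>d/2.
$$
Cauchy–Schwarz bounds the absolute sum of these coefficients. Truncation at degree $k$ therefore gives (W).

That paper also assumes $\Delta=\mu+v+\zeta$, with centred $v$ and $\zeta$, and
$$
\|Q_k\mu\|_N\le Ck^{-t},\quad \|\operatorname{Cov}(Q_kv)\|\le CNk^{-a},\quad
\operatorname{tr}\operatorname{Cov}(Q_kv)\le CNk^{d-a},\quad \|\operatorname{Cov}\zeta\|\le C.
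$$
These give (F) with $\Psi(x)=x^2$. Its candidates are radius-$k$ candidates, and its nondegeneracy condition is (ND).

It remains to verify (L). For one candidate, define the population residual
$$
e=\Delta-B\{\mathbb P_\lambda(bb^T)+\Lambda\}^{-1}\mathbb P_\lambda(b\Delta).
$$
Shirota's tail assumption implies that either $\Delta$ is bounded or $N^{-1}\sum_i|e_i|^{2+c}=O_p(1)$ for some $c>0$.

The proof of Lemma S2, with $\mathbb P_\lambda$ in place of $\mathbb P_n$, gives $e=\Delta-Z\bar\Theta\,\mathbb P_\lambda(z\Delta)$ with $\|\bar\Theta\|\le C$. This smoother fixes $H_k$, so
$$
\mathbb E\|e-\zeta\|_N^2\le C(m^2+K\kappa+K/N)\to0,\qquad \|e\|_\infty\le C\sqrt K\|\Delta\|_\infty .
$$
Since $K=o(n)$, either tail alternative gives (L) with $e$ in place of $\zeta$. It transfers to $\zeta$ through
$$
\zeta_i^2\,1\{|\zeta_i|>2x\}\le4e_i^2\,1\{|e_i|>x\}+4(e_i-\zeta_i)^2 .
$$

Finally, suppose that $\|\operatorname{Cov}(Q_jv)\|\le CNj^{-a}$ for every $j\ge k$. The part of $v_i$ carried by degrees in $(j,2j]$ equals $\theta^TQ_jv$, where
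$$
\theta=N^{-1}\sum_{j<|h|\le2j}\varphi_h(i)\varphi_h,\qquad \|\theta\|^2\le Cj^d/N .
$$
Its variance is at most $Cj^{d-a}$. Summing standard deviations over $j=k,2k,4k,\dots$ gives $\operatorname{Var}\{(Q_kv)_i\}\le Ck^{d-a}$. This is (V), after enlarging the constant in $\kappa$.

#### S4.3 Proof of Corollary 2

Divide the radii into blocks $[k_l,2k_l)$, where $k_l=2^lk_-\le k_+$. A candidate in block $l$ is a radius-$k_l$ candidate with constants $2C_0$ and $4^{-b_-}\rho_-$. As in S4.1, the block has $\mathcal N(x)\le Ck_l^Cx^{-2}$, so $\mathcal L_l\le C\log k_l$. Hence
$$
\eta_l\le C\log k_l\big(k_l^{-2s_*}+k_l^{d-a}+nk_l^{-a-2s_*}+k_l^d/n\big)+Cnk_l^{-2(s_*+t)}+Ck_l^{d-2t}.
$$
Each term is a nonzero power of $k_l$, possibly multiplied by $\log k_l$. The sum of its square roots over $l$ is therefore bounded by a constant times the value at $k_-$ or at $k_+$.

It follows that $\sum_l\sqrt{\eta_l}\to0$. Theorem 1(a) gives $\max_l\mathcal E_l=o_p(1)$, and Section S3 applies to the union of the blocks. ∎

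#### S4.4 Proof of Corollary 3

**Dictionary.** Let $Q$ be a partition cube and $P$ a polynomial of the given degree. Equivalence of norms gives $\sup_Q\|\nabla P\|\le Ck\sup_Q|P|$. So $|P|\ge\frac12\sup_Q|P|$ on a subcube of side $c/k$. Balance of the frame implies
$$
\sup_QP^2\le Ck^dN^{-1}\sum_{s_i\in Q}P(s_i)^2 .
$$
Thus (D) holds with $Z=B$, $K\asymp k^d$ and $\mathcal L=1$, taking $\Psi(x)=x^2$. Each cube contains at most $CNk^{-d}$ sites. The same inequality therefore shows that the orthogonal projector onto $H$ is bounded in the supremum norm.

**Approximation.** Let $\sigma\in\{t,a/2\}$. We use the Bramble–Hilbert inequality, including its fractional version (Dupont and Scott, 1980). Combined with Sobolev embedding and rescaling, it states that
$$
\inf_P\sup_Q|y-P|^2\le Ck^{d-2\sigma}|y|^2_{W^{\sigma,2}(Q)} .
$$
The squared seminorms sum to at most $C\|y\|^2_{W^{\sigma,2}(\mathbb R^d)}$. Let $Q_H$ project onto $H^\perp$, and identify a function with its vector of site values. Every $y$ in the unit ball of $W^{\sigma,2}(\mathbb R^d)$ then satisfies
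$$
\|Q_Hy\|_N^2\le Ck^{-2\sigma},\qquad \|Q_Hy\|_\infty^2\le Ck^{d-2\sigma}.\tag{S10}
$$
In particular, we may take $u=Q_H\mu$ and $m=Ck^{-t}$.

**Field.** The spectral-density bound and Sobolev duality give
$$
\operatorname{Var}\Big\{\sum_i\theta_iv(s_i)\Big\}\le C\sup_{\|y\|_{W^{a/2,2}}\le1}\Big\{\sum_i\theta_iy(s_i)\Big\}^2 .
$$
Replace $\theta$ by $Q_H\theta$ and apply (S10). For $w=Q_Hv$, we obtain $\|\operatorname{Cov}w\|\le CNk^{-a}$ and $\operatorname{Var}w_i\le Ck^{d-a}$. These are (F) and (V), with $\kappa\asymp k^{-a}$.

**Weights and conclusion.** On each cube, let $g^\circ$ equal the value of $g$ at one of its sites. Riemann integrability of $x/\lambda$ gives
$$
\epsilon^2\le Ck^{-d}\sum_Q\{\operatorname{osc}_Q(x/\lambda)\}^2\to0 .
$$
The rate assumptions make $\omega+nm^2$ bounded, so $\eta\le C\delta^2\to0$.

Condition (L) follows from finite variance. The law of large numbers with bounded weights gives
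$$
nV_0\succeq cN^{-1}\sum_i\ell_i\ell_i^T\zeta_i^2
=c\operatorname{Var}(\zeta_1)\Big(N^{-1}\sum_ix_ix_i^T\Big)^{-1}+o_p(1),
$$
which proves (ND). Theorem 1 applies. ∎

### S5 Proofs of the converse results

Sufficiency in Theorem 2 is Corollary 1. For necessity, we give one construction for each summand of (1). At each $N$, use the construction for the larger summand. By passing to subsequences, we may treat the two separately.

#### S5.1 The common design

Let $\mathcal A=\{h:k<|h|\le2k\}$, so that $|\mathcal A|\asymp k^d$. Choose signs such that
$$
\psi=|\mathcal A|^{-1/2}\sum_{h\in\mathcal A}\pm\varphi_h\qquad\text{satisfies}\qquad k^{-s_*}\|\psi\|_\infty\to0 .
$$
Any signs work when $s_*>d/2$. For the Fourier basis, Bernstein's inequality for trigonometric polynomials reduces the supremum, up to a factor of two, to $O(k^d)$ points. Hoeffding's inequality for random signs then gives a choice with $\|\psi\|_\infty\le C\sqrt{\log k}$.

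Take $x_i=1$ and
$$
g=1/\lambda=\bar g\,(1+k^{-s_*}\psi),\qquad g^\circ=\bar g,
$$
where $\bar g$ normalizes $\lambda$ to have mean one. Then $\bar g\to1$ and $\|\lambda-1\|_\infty\to0$, so $\max_i\pi_i$ is eventually bounded away from one. Condition (W) and the Sobolev-$s_*$ bound both hold.

Let the $\zeta_i$ be independent standard normal variables. Then (L) and (ND) hold, with $nV_0=\sigma_N^2+o_p(1)$ and $\sigma_N^2=1-n/N$. Put
$$
W=\sqrt n\,(\mathbb P_n-\mathbb P_\lambda)(g\zeta).
$$
Given the labels $R$, this variable is centred Gaussian. Its variance is $n^{-1}\sum_i(R_i-\pi_i)^2g_i^2=\sigma_N^2+o_p(1)$.

Let $Z$ consist of all modes of degree at most $2k$. For $A\subseteq\mathcal A$, candidate $A$ uses the modes of $H_k$ and of $A$, without penalty. Then $G_0=I$, $\Theta_A$ is a coordinate projector, $\hat r=0$ and $\tau_+=\tau$.

Lemma S1 applies for every fixed small $x$, so $\|\hat G-I\|=o_p(1)$. Lemma S2 then gives
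$$
\max_A\|\hat\Theta_A-\Theta_A\|=o_p(1).\tag{S11}
$$
Also, since $\|\lambda-1\|_\infty\to0$,
$$
\|D-\bar gD^0\|=o(k^{-s_*}),\qquad
D^0=k^{-s_*}N^{-1}Z^T\psi-(\mathbb P_n-\mathbb P_\lambda)z.\tag{S12}
$$

#### S5.2 The mean term

Take $u=k^{-t}\psi$ and $w=0$, and use the single candidate $A=\varnothing$. The bounds of S2 apply with $\kappa=0$ and bounded $\mathcal L$. In particular, $\mathcal T(\zeta)=O_p(\delta)=o_p(1)$.

Because $\psi\perp H_k$, Lemma S2 and (S12) give
$$
\|\tau\|_n\le C\|\Theta_\varnothing D\|=o(k^{-s_*})+O_p(\sqrt{K/n}).
$$
Hence $\sqrt n|\mathbb P_n(\tau u)|=o_p(\sqrt n\,k^{-s_*-t})+O_p(k^{d/2-t})$. Moreover,
$$
\mathbb P_\lambda\{(g^\circ-g)u\}=-\{1+o(1)\}k^{-s_*-t}.
$$
Equations (S4) and (S7) now yield
$$
\sqrt n(\hat\beta-\beta_U)=W-\{1+o_p(1)\}\sqrt n\,k^{-s_*-t}+o_p(1).
$$

In (S5) and (S8), the terms involving $u$ are $O_p\{(1+\sqrt K\delta)k^{-t}\}=o_p(1)$. The remaining terms are also $o_p(1)$. The covariance argument of S3 gives $n\hat V^{\rm c}=\sigma_N^2+o_p(1)$.

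Joint coverage is therefore bounded away from $1-\alpha_0$ when $nk^{-2(s_*+t)}$ is bounded away from zero. It tends to zero when that quantity diverges.

#### S5.3 The selection term

Take $u=0$ and
$$
w=k^{-a/2}\sum_{h\in\mathcal A}\xi_h\varphi_h,
$$
where the $\xi_h$ are independent standard normal variables, independent of $\zeta$. Conditions (F) and (V) hold with $\kappa\asymp k^{-a}$. The bounds of S2 apply with $m=0$.

**The library.** The Varshamov–Gilbert lemma supplies at least $2^{|\mathcal A|/8}$ subsets of $\mathcal A$ whose pairwise symmetric differences have size at least $|\mathcal A|/8$ (Tsybakov, 2009, Lemma 2.9).

Put $\vartheta=\delta^2\omega K/n$. This tends to zero because $\delta\to0$ and $\omega K/n=K/n+K\kappa\to0$. Retain $J_1$ of the subsets, where $2\le J_1\le J$ and
$$
\log J_1\asymp\min\{\log J,k^d,\vartheta^{-2/3}\}.
$$
Define $\varrho^2=\delta^2\omega\log J_1$. Since $\delta^2\omega\ge K/n$,
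$$
\varrho^2\ge c\min\big\{\delta^2\omega\min(\log J,k^d),\,(n/K)^{1/3}\big\},\qquad
\varrho^2K/n\le C\vartheta^{1/3}\to0.\tag{S13}
$$
Thus $\varrho$ stays away from zero, or diverges, whenever the first summand of (1) does. Also $J_1\to\infty$ if $J\to\infty$. All maxima below are over this library.

**Step 1: all reported variances remain consistent.** By (S5), (S8) and S3, it suffices to show that $\max_A\|\tau_A\Delta\|_n$ and $\max_A\|\tau_A\cdot\mathcal S_A\Delta\|_n$ are $o_p(1)$.

The $\Delta_i$ are centred Gaussian with bounded variances. For a large constant $C_2$, we therefore have $\mathbb E\Delta_i^21\{\Delta_i^2>C_2\log K\}\le1/K$. By (S2) and (S3),
$$
\max_A\|\tau_A\Delta\|_n^2\le C\|D\|^2\big[\log K+K\,\mathbb P_n(\Delta^21\{\Delta^2>C_2\log K\})\big]=O_p(\delta^2\log K)=o_p(1).
$$

Row $i$ of $\mathsf S_A$ has squared norm $n^{-1}z_i^T\hat\Theta_A\hat G\hat\Theta_Az_i\le CK/n$. So $n^{-1/2}\operatorname{diag}(\tau_{A,S})\mathsf S_A$ has Frobenius norm at most $C\|D\|\sqrt{K/n}$. Distinct $\Theta_A$ are at distance one, which makes the Lipschitz condition of Lemma S3 automatic. That lemma, with $\sigma^2=C\omega$, gives
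$$
\max_A\|\tau_A\cdot\mathcal S_A\Delta\|_n=O_p(\varrho\sqrt{K/n})=o_p(1).
$$
Hence $\max_A|n\hat V_A^{\rm c}-\sigma_N^2|=o_p(1)$.

**Step 2: the candidates are separated.** Put $X_A=\sqrt n(\hat\beta_A-\beta_U)-W$. Given $R$, the variables $W$ and $(X_A)$ are jointly centred Gaussian.

For two candidates let $\theta=(\hat\Theta_A-\hat\Theta_{A'})D$, so that $\hat q_A-\hat q_{A'}=Z\theta$. Both candidates reproduce $H_k$, so the coordinates of $\hat G\theta$ of degree at most $k$ vanish. Consequently, with probability tending to one,
$$
\mathbb E\{(X_A-X_{A'})^2\mid R\}=\theta^T\hat G\theta+nk^{-a}\|\hat G\theta\|^2\ge c\,\omega\|\theta\|^2.\tag{S14}
$$
By (S11) and (S12), $\theta=\bar g(\Theta_A-\Theta_{A'})D^0+o_p(\delta)$ uniformly over pairs.

For $h\in\mathcal A$, write $\sqrt nD_h^0=\pm\theta_0-U_h$, where
$$
\theta_0=\sqrt n\,k^{-s_*}|\mathcal A|^{-1/2},\qquad U_h=\sqrt n(\mathbb P_n-\mathbb P_\lambda)\varphi_h .
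$$
The variable $U_h$ is a sum of independent centred terms bounded by $C/\sqrt n$, and its variance lies in $[c,C]$. By the Berry–Esseen theorem, for $0<c_1\le1/4$,
$$
\max_{h\in\mathcal A}\Pr\{\sqrt n|D_h^0|\le c_1(1+\theta_0)\}\le Cc_1+o(1).
$$
Indeed, the relevant interval has length $2c_1(1+\theta_0)$, and the approximating normal density on it is at most $C/(1+\theta_0)$. Note that $1+\theta_0\asymp\sqrt n\,\delta|\mathcal A|^{-1/2}$.

Fix $\varepsilon>0$ and choose $c_1$ small. By Markov's inequality, with probability at least $1-\varepsilon-o(1)$, at most $|\mathcal A|/16$ coordinates are this small. Every symmetric difference then contains at least $|\mathcal A|/16$ other coordinates. After removing an event of vanishing probability, $\|\theta\|\ge c_\varepsilon\delta$ for all pairs. By (S14), all conditional $L^2$ distances between the $X_A$ are then at least $c_\varepsilon\delta\sqrt\omega$.

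**Step 3: the largest estimate is displaced.** Equations (S1), (S3), (S4) and (S7) give
$$
\max_A\operatorname{Var}(X_A\mid R)=O_p(\delta^2\omega).
$$
We use two facts about a centred Gaussian vector of length $J_1$ (Boucheron et al., 2013, Theorems 13.4 and 5.8). Its expected maximum is at least a constant times $\sqrt{\log J_1}$ times the smallest $L^2$ distance between coordinates. The variance of its maximum is at most the largest coordinate variance.

On a label event of probability at least $1-2\varepsilon-o(1)$, we therefore have
$$
\mathbb E(\max_AX_A\mid R)\ge c_\varepsilon\varrho,\qquad
\operatorname{Var}(\max_AX_A\mid R)\le C_\varepsilon\varrho^2/\log J_1 .
$$
On that event, Cantelli's inequality gives
$$
\Pr\{\max_AX_A\le c_\varepsilon\varrho/2\mid R\}\le(1+c'_\varepsilon\log J_1)^{-1}.\tag{S15}
$$

**Step 4: the displacement lowers coverage.** Given $R$, the variable $W$ depends only on $\zeta$. The part of $X_A$ involving $\zeta$ is $\sqrt n\,\mathbb P_n\{(\hat q_A-g)\zeta\}$. Its conditional standard deviation is $\|\hat q_A-g\|_n$, which is $o_p(1)$ uniformly in $A$.

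Gaussian regression on $W$ therefore gives $X_A=X_A'+\gamma_AW$, where $\max_A|\gamma_A|=o_p(1)$ and $(X'_A)$ is conditionally independent of $W$. Put $X^*=\max_AX'_A$. The selector $\hat A$ that reports the largest estimate satisfies
$$
\sqrt n(\hat\beta_{\hat A}-\beta_U)=W+X^*+o_p(1),\qquad X^*=\max_AX_A+o_p(1).
$$

Let $\Phi$ be the standard normal distribution function, and let $z_0=\Phi^{-1}(1-\alpha_0/2)$. With probability tending to one, $W$ has a bounded density given $(R,X^*)$. Step 1 thus gives
$$
\Pr\{\beta_U\in\mathcal C_{1,\hat A}\}
=\mathbb E\{\Phi(z_0-X^*/\sigma_N)-\Phi(-z_0-X^*/\sigma_N)\}+o(1).
$$
The integrand equals $1-\alpha_0$ at $X^*=0$ and decreases strictly to zero as $|X^*|$ grows.

By (S13) and (S15), joint coverage stays away from $1-\alpha_0$ when the first summand of (1) stays away from zero. If that summand and $J$ both diverge, letting $\varepsilon\downarrow0$ shows that joint coverage tends to zero.

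Finally, (2) would force joint coverage to converge to $1-\alpha_0$. Joint coverage tending to zero forces conditional coverage to do so in probability. Together with S5.2, this proves Theorem 2. ∎

#### S5.4 Proof of Proposition 1

Take the Walsh functions in Paley order, and give function $j=0,\dots,N-1$ the degree $\lceil j^{1/d}\rceil$. This is a bounded spectral basis.

Let $K_1$ be the largest power of two not exceeding $k^d$. Then $H_k$ contains the indicators of $K_1$ disjoint blocks of $N/K_1$ sites. The blocks are unlabelled independently, each with probability
$$
(1-n/N)^{N/K_1}\ge e^{-2n/K_1}=K_1^{-o(1)} .
$$
So some block is unlabelled with probability tending to one. Its indicator is protected by every candidate and vanishes on the sample. Every $\hat M$ is then singular. ∎

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382, 669–674.

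Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *Journal of Econometrics* 186, 345–366.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics* 41, 802–837.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bouhadra, K. and Dagdoug, M. (2026). High-dimensional variance estimation for the generalized regression estimator. arXiv:2607.05570.

Bruns-Smith, D., Dukes, O., Feller, A. and Ogburn, E. L. (2023). Augmented balancing weights as linear regression. arXiv:2304.14545.

Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics* 188, 447–465.

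Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association* 87, 376–382.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation* 34, 441–463.

Gao, C., Yang, S. and Kim, J. K. (2023). Soft calibration for selection bias problems under mixed-effects models. *Biometrika* 110, 897–911.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Kang, B. (2021). Inference in nonparametric series estimation with specification searches for the number of series terms. *Econometric Theory* 37. arXiv:1909.12162.

Kott, P. S. (2006). Using calibration weighting to adjust for nonresponse and coverage errors. *Survey Methodology* 32, 133–142.

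Kott, P. S. and Liao, D. (2015). One step or two? Calibration weighting from a complete list frame with nonresponse. *Survey Methodology* 41(1).

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108, 815–828.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62, 1349–1382.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Shirota, S. (2026). Conditional validity of prediction-powered inference for spatially dependent finite populations. arXiv:2608.10356, version dated 8 October 2026.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8, 1–230.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

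van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
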